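# Sharp Run Length Bounds for Reversible Jump Proposals in Nested Variable Dimension Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be lost by using the conditional posterior, or an approximation to it, as the birth proposal of a reversible jump algorithm for nested models. Jumps connect adjacent models and keep the parameters of the smaller model fixed. The other MCMC blocks and their order are arbitrary but common to the algorithms being compared, and chains start in stationarity. If some such jump kernel estimates the mean of a bounded function in $N$ iterations, then the conditional posterior attains comparable accuracy in $O(N^2(1+s^2))$ iterations. Here $s^2$ is the posterior variance of the model index, and the constant depends on the accuracy and the expected number of jump attempts per iteration. Examples show that both factors are needed, and that no proposal chosen from the posterior alone improves on $N^2$ in the worst case. Matching bounds are also obtained for approximate proposals. In particular, dropping the cross derivative from the Hessian of a bivariate normal conditional posterior with correlation $\rho$ raises the worst-case exponent of $N$ from $2$ to $1+1/(1-|\rho|)$.

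Keywords: Bayes, variable dimension model, reversible jump, optimal MCMC, lower bound, systematic scan, Laplace approximation.

## 1 Introduction

The performance of reversible jump MCMC (Green (1995)) depends on how the parameters of a larger model are proposed. For nested models, a natural choice is to draw the new parameters from their posterior given the current ones (Brooks et al. (2003)). Norets (2021) proves that this choice maximizes expected acceptance rates. He also proves that it minimizes the asymptotic variance under two restrictions. The function of interest must not depend on the last parameter block, and the algorithm must follow a particular schedule in which that block is redrawn exactly at every iteration. He leaves open whether an optimality result can cover functions of all the parameters and any combination and order of blocks. The question has practical relevance because his mixture of experts sampler uses a systematic scan, Metropolis-within-Gibbs updates, label switching, and an approximate proposal.

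The present paper shows that optimality fails in this generality and finds the worst-case size of the failure for bounded functions. Suppose that a competing jump kernel reaches a given mean squared error in $N$ iterations. Then the worst-case number of iterations that a birth proposal needs for comparable accuracy is of order

$$N^2\left(\frac{1}{r(1/N)}+s^2\right),$$

up to constant factors outside and inside $r$. Here $s^2$ is the posterior variance of the model index, and $r(t)$ is the posterior $t$-quantile of the ratio of the proposal density to the conditional posterior density, capped at one.

The upper bound holds separately for each bounded function. It requires no reversibility, spectral gap, or irreducibility. The competitor can be any invariant kernel that adds or deletes the last parameter block, including one tailored to the function being estimated.

The lower bounds show that the conditional posterior, for which $r\equiv1$, can be quadratically slower than another proposal. This happens for a posterior model probability. It also happens for a function covered by Norets's theorem, when his three blocks are arranged in another order. In a normal model with label switching, the faster proposal is the prior. Nevertheless, no proposal chosen from the posterior alone has a better worst-case exponent. In this minimax sense, the conditional posterior is optimal for all bounded functions and all orders of blocks.

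Section 2 describes the models. Section 3 defines the algorithms and discusses earlier work. Upper and lower bounds are stated in Sections 4 and 5. Section 6 gives the normal example, and Section 7 treats Gaussian approximations. Proofs are collected in the Appendix.

## 2 Model Description

As in Norets (2021), model $m$ has parameters $\theta_{1m}=(\theta_1,\ldots,\theta_m)\in\Theta^m=\Theta_1\times\cdots\times\Theta_m$. Each $\Theta_j$ is a Borel subset of a Euclidean space with a $\sigma$-finite measure $\lambda_j$. The state space is $\mathcal X=\cup_{m\ge1}\{m\}\times\Theta^m$. The posterior $\pi$ has density $p$ with respect to the measure $\lambda$ that equals $\lambda_1\times\cdots\times\lambda_m$ on model $m$. Let $s^2=\operatorname{var}_\pi(m)$.

For $x=(m,\theta_{1m})$ and $z\in\Theta_{m+1}$, write $y=(x,z)$ for the state obtained by appending $z$, and write $y^-=x$. Define

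$$p_+(x)=\int p(x,z)\,d\lambda_{m+1}(z),\qquad f(z|x)=\frac{p(x,z)}{p_+(x)}.$$

Where this ratio is undefined, $f(\cdot|x)$ is an arbitrary density. Thus, $f$ is the conditional posterior, which Norets denotes by $\tilde\pi^\star$. The conditional posterior odds $p_+/p$ can be arbitrarily large, but

$$\int p_+\,d\lambda=\pi(m\ge2)\le1. \tag{1}$$

This inequality is what limits the loss from using $f$.

## 3 Algorithms

For a proposal density $q(z|x)$, let $J_q$ be the following reversible jump kernel. With probability $1/2$, it draws $z\sim q(\cdot|x)$ and accepts the birth $x\to(x,z)$ with probability

$$\min\left\{1,\frac{p(x,z)}{p(x)q(z|x)}\right\}.$$

Otherwise, it proposes deleting the last block and uses the reciprocal ratio. Deaths at $m=1$ are rejected.

More generally, a *restricted jump kernel* is any $\pi$-invariant Markov kernel $J$ that either stays at $x$, moves to $x^-$, or moves to some $(x,z)$. This allows multiple tries, delayed rejection, and state dependent birth probabilities.

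A *schedule* combines a jump kernel with other blocks:

$$P(J)=\sum_i a_i\,W_{i0}\,J\,W_{i1}\,J\cdots J\,W_{i\ell_i}. \tag{2}$$

The sum is countable, the $a_i$ are probabilities, $\ell_i\ge0$, and blocks are applied from left to right. The $W_{ij}$ are arbitrary $\pi$-invariant kernels that do not depend on $J$. It is assumed throughout that $L=\max\{1,\sum_ia_i\ell_i\}$ is finite. Random scans, systematic scans, and label switching all fit (2). A sweep that draws latent variables and later discards them counts as one block $W$.

Let $X_0,X_1,\ldots$ be a stationary chain with kernel $P$. Accuracy is measured by

$$R_n(g,P)=E\Big(\frac1n\sum_{t=0}^{n-1}g(X_t)-\int g\,d\pi\Big)^2,\qquad v(g,P)=\limsup_{n\to\infty}nR_n(g,P).$$

If the initial distribution instead has density at most $w$ with respect to $\pi$, then the mean squared error is at most $wR_n$.

### 3.1 Quality of a Proposal

For $r,t\in[0,1]$, define

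$$H_q(r)=\pi\{(x,z):q(z|x)<rf(z|x)\},\qquad r_q(t)=\sup\{r\in[0,1]:H_q(r)\le t\}.$$

Left continuity gives $H_q(r_q(t))\le t$. For the conditional posterior, $H_f\equiv0$ and $r_f\equiv1$. The convention $1/0=\infty$ is used below.

### 3.2 Previous Literature

Let $G$ be the Gibbs update of $\theta_m$ given $(m,\theta_{1m-1})$, and let $A$ be a reversible update of $\theta_{1m-1}$ given $(m,\theta_m)$. Theorem 2 in Norets (2021) concerns the schedule

$$P(J)=G\,(A+J)/2. \tag{3}$$

It states that $v(g,P(J_f))\le v(g,P(J_q))$ for all $q$ and all square integrable functions $g$ of $(m,\theta_{1m-1})$. Its proof uses the ordering of Peskun (1973) and Tierney (1998). Maire et al. (2014) and Andrieu & Livingstone (2021) extend that ordering to cycles of two reversible kernels and to certain nonreversible chains, but not to general schedules.

Gagnon (2021) studies informed reversible jump algorithms in a large sample limit. Qin (2024) bounds convergence rates by separating within-model and between-model moves. Jiao et al. (2026) study optimal proposals for two models, one of which has no parameters, and show that the highest jump rate need not give the highest efficiency. In discrete spaces, proposals proportional to the posterior are known to perform poorly in some problems (Zanella (2020), Chang & Zhou (2024)).

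The closest general method is the comparison of chains by weak Poincaré inequalities (Andrieu et al. (2022)). The truncation at a low value of $q/f$ used below follows their treatment of the independence sampler. Their comparison transfers inequalities that hold for a whole class of functions, and it takes a comparison of the two complete kernels as input. Here, the competitor only needs to estimate one function well, and the comparison of complete kernels is derived from the nesting structure.

Three other established tools are used. The resolvent and martingale decomposition comes from Kipnis & Varadhan (1986) and Maxwell & Woodroofe (2000). The level set argument comes from proofs of Cheeger's inequality (Lawler & Sokal (1988)). Telescoping along a sweep is familiar from comparisons of scan orders (Gaitonde & Mossel (2024), Kwon (2026)).

## 4 Algorithm Optimality

This section bounds the error of $P(J_q)$ by that of any competitor with the same schedule.

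**Theorem 1.** *Suppose that $s^2<\infty$. For any schedule, restricted jump kernel $J$, proposal $q$, measurable $g:\mathcal X\to[0,1]$, integers $n,N\ge1$, and $r,\tau\in(0,1]$,*

$$R_n(g,P(J_q))\le(1+21\tau)R_N(g,P(J))+11LNH_q(r)+33L\Big(\frac1r+s^2\Big)\frac{N^2}{\tau^2n}.$$

*If $J_q$ is replaced by its lazy version $(I+J_q)/2$, then $s^2$ can be replaced by zero and need not be finite.*

The proof is in Appendix A.1. For $q=f$ and $r=1$, the middle term vanishes. With $L$ and $s$ bounded, the conditional posterior therefore matches the competitor's error up to a term that vanishes as $n/N^2\to\infty$.

For a general $q$, suppose that $R_N(g,P(J))\le\delta$ for some $\delta\in(0,1)$. Taking $\tau=1/21$ gives

$$R_n(g,P(J_q))\le4\delta\quad\text{for}\quad n\ge\frac{15000\,L}{\delta}\,N^2\left(\frac{1}{r_q(\delta/(11LN))}+s^2\right). \tag{4}$$

The proof has two main ingredients. First, (1) implies that the moves of any competitor have a likelihood ratio with bounded second moment relative to the moves of $J_f$. Second, the competitor can benefit from rejections, because in a systematic scan a rejection changes the input to the next block. A summation by parts over $m$ bounds this benefit in terms of $s$.

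The argument also bounds the asymptotic variance. Define the conductance

$$\Phi(P)=\inf_{0<\pi(D)<1}\frac{\Pr(X_0\in D,\ X_1\notin D)}{\pi(D)\pi(D^c)}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $H_q(r)=0$. Then*

$$v(g,P(J_q))\le\sup_n nR_n(g,P(J_q))\le\frac{66L(1/r+s^2)}{\Phi(P(J))^2}.$$

The proof is in Appendix A.2. For bounded functions, the conditional posterior thus satisfies a Cheeger-type bound with the best conductance that any restricted jump kernel can achieve.

Boundedness cannot be replaced by unit variance in either theorem. Appendix A.6 gives a family of five-state examples with $L=1$ and $s\le1/2$. In them, a competitor has $R_n\le160/n$ for all functions of unit variance, while the conditional posterior needs arbitrarily many iterations for one such function.

## 5 Lower Bounds

Fix any two Lebesgue densities $f_0$ and $q_0$ on $\mathbb R^d$, with distributions $F_0$ and $Q_0$. They will serve as the conditional posterior and the proposal. Put

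$$H_0(r)=F_0\{q_0<rf_0\},\qquad r_0(t)=\sup\{r\in[0,1]:H_0(r)\le t\}.$$

**Theorem 3.** *For every integer $N\ge2$, there are a posterior, a schedule with $L=1$, an indicator function $g$, and a proposal $q'$ with the following properties. The only nondegenerate conditional posterior used in births is $f_0$. For all $n$ and all $h\in L^2(\pi)$,*

$$R_n(h,P(J_{q'}))\le\frac{16N\operatorname{var}_\pi(h)}{n},$$

*whereas*

$$R_n(g,P(J_{q_0}))>\frac1{32}\quad\text{for all}\quad n\le\frac{N^2}{2r_0(1/N)}.$$

*The example can be chosen in either of two forms.*

*(i) There are three models, $P(J)=J$, and $g=1\{m=3\}$.*

*(ii) There are two models, the posterior depends only on $f_0$ and $N$, and $g$ is a function of $(m,\theta_{1m-1})$. The schedule is $P(J)=GAJAG$, with $G$ and $A$ as in (3). In this case, $v(g,P(J_{q_0}))\ge(N^2-1)/4$ and $v(g,P(J_{q'}))\le4N$.*

The proof is in Appendix A.3. In both examples, the chain must pass through a state of probability about $1/N$ and then propose a value in a set $S$ with $F_0(S)=1/N$. The competitor proposes $S$ at least half of the time, while $q_0$ proposes it with probability at most $r_0(1/N)/N$.

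Part (ii) shows that the square in Theorem 2 is needed. It also shows that Norets's variance ordering can fail by an unbounded factor in another order of blocks, even with the exact Gibbs update present. The posterior in (ii) is fixed before the proposal, and only $A$ is chosen afterwards. The proof extends to proposals that depend on the current state. Hence, complete knowledge of the posterior does not allow a proposal to improve on $N^2$.

These examples necessarily depart from (3). Under (3), the values of $g-Gg$ along the chain are uncorrelated. Norets's theorem applied to $Gg$ and the triangle inequality then give

$$v(g,P(J_f))^{1/2}\le v(g,P(J_q))^{1/2}+2\|g-Gg\|_{L^2(\pi)}.$$

Thus, it is the restriction on the schedule that prevents a quadratic loss in his result.

The next theorem shows that the term $N^2s^2$ is also needed.

**Theorem 4.** *For all integers $N,M\ge2$, there are a posterior with $s^2=(M^2-1)/12$, a schedule $P(J)=WJ$, and $g:\mathcal X\to[0,1]$ such that*

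$$R_n(g,P(J_f))>\frac1{32}\quad\text{for all}\quad n\le\frac{N^2M^2}{16}.$$

*For every $\eta\in(0,1)$, some proposal $q'$ satisfies $R_n(g,P(J_{q'}))\le2N/n+n\eta$ for all $n$.*

The proof is in Appendix A.4. In this example, the conditional posterior accepts so regularly that successive within-model moves nearly cancel. By Theorem 1, skipping half of the jumps at random removes the dependence on $s$.

To combine the bounds, define the *run length* as the least $n_0$ such that $R_n(g,P(J_q))\le1/32$ for all $n\ge n_0$. Let $\mathcal N(N,\bar s)$ be its supremum over all posteriors, proposals, schedules with $L=1$, and functions $g:\mathcal X\to[0,1]$ that satisfy three conditions:

- At each $x$, either $q(\cdot|x)=f(\cdot|x)$ or $(f(\cdot|x),q(\cdot|x))=(f_0,q_0)$.
- The posterior standard deviation of $m$ is at most $\bar s$.
- Some restricted jump kernel $J$ has $R_N(g,P(J))\le1/128$.

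**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that, for all $f_0$, $q_0$, $N\ge1024$, and $\bar s\ge1$,*

$$c_1N^2\left(\frac1{r_0(1024/N)}+\bar s^2\right)\le\mathcal N(N,\bar s)\le c_2N^2\left(\frac1{r_0(1/(1408N))}+\bar s^2\right).$$

The proof is in Appendix A.5. Since $r_0\le1$, the choice $q_0=f_0$ minimizes $\mathcal N$ up to an absolute constant. For fixed $\bar s$, a proposal attains the optimal order $N^2$ if and only if $q_0/f_0$ is bounded away from zero $F_0$-almost surely.

## 6 Simple Illustration in a Normal Model

A quadratic loss can be exponentially large in the sample size. Let

$$y_i\mid m,\theta_{1m}\overset{iid}{\sim}N(\theta_1+\cdots+\theta_m,1),\qquad i=1,\ldots,n_Y.$$

Models 1 and 2 have prior probabilities $1/3$ and $2/3$. The $\theta_j$ are a priori independent and uniform on $\{1,2\}$. Suppose that the sample mean equals 2. Let $P(J)=(J+W)/2$, where $W$ is the label switching block of Norets (2021), which exchanges $\theta_m$ with a uniformly chosen component. Take $g=1\{m=2\}$, and let $q'$ propose from the prior.

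**Proposition 1.** *For $n_Y\ge2$, $R_n(g,P(J_{q'}))\le40e^{n_Y/2}/n$. As $n_Y\to\infty$, $R_n(g,P(J_f))$ tends to $1/4$ if $n/e^{n_Y}\to0$, and to zero if $n/e^{n_Y}\to\infty$.*

The proof is in Appendix A.6. The posterior concentrates on the parameter vectors $(1,1)$ and $(2)$. Travel between them requires the birth $(1)\to(1,2)$. From $(1)$, however, the conditional posterior almost always proposes a return to $(1,1)$. It has the highest acceptance rate, yet it needs about the square of the number of iterations that suffices for the prior.

## 7 Application to Gaussian Approximations

For mixtures of experts, Norets (2021) approximates the conditional posterior at its mode and sets the cross derivatives between parameter subvectors to zero. Theorem 5 gives the worst-case cost of this simplification when the conditional posterior is exactly normal.

**Proposition 2.** *Let $f_0$ and $q_0$ be normal densities with the same mean and with precision matrices $\Lambda$ and $\Omega$. Let $\kappa$ be the maximum of 1 and the largest eigenvalue of $\Lambda^{-1}\Omega$. For fixed $\bar s\ge1$, as $N\to\infty$,*

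$$\mathcal N(N,\bar s)=N^{1+\kappa+o(1)}.$$

The proof is in Appendix A.7. If $\Omega$ is the block diagonal part of $\Lambda$, then the eigenvalues of $\Omega^{-1}\Lambda$ average to one. Hence, $\kappa>1$ whenever a nonzero cross derivative is dropped.

For two coordinates with correlation $\rho$, these eigenvalues are $1\pm\rho$, so $\kappa=1/(1-|\rho|)$. The worst-case exponent is 3 at $\rho=0.5$ and 11 at $\rho=0.9$. Mixing $q_0$ with a fixed Student $t$ density, as in defensive importance sampling (Hesterberg (1995)), bounds $q_0/f_0$ away from zero and restores the exponent 2.

## 8 Conclusion

For bounded functions and arbitrary schedules, the conditional posterior has the best possible worst-case exponent, and that exponent is two. The additional costs of approximating it, and of a dispersed model index, are given by Theorem 5. The comparisons count iterations rather than computing time, and they allow only the restricted jump kernel to change. The lower bounds are worst-case constructions. They do not establish that such losses occur in the mixture of experts application.

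## A Appendix. Proofs and Auxiliary Results

Inner products and norms are those of $L^2(\pi)$. For a $\pi$-invariant kernel $P$, $E_P$ denotes expectation over $X\sim\pi$ and $X'\sim P(X,\cdot)$. Write

$$\mathcal E_P(k)=\langle k,k-Pk\rangle=\tfrac12E_P(k(X')-k(X))^2.$$

Let $\nu_q$ be the measure on $\{m\ge2\}$ with density $\min\{p(x)q(z|x),p(x,z)\}$. Under $J_q$, accepted births $y^-\to y$ and accepted deaths $y\to y^-$ each have stationary measure $\nu_q(dy)/2$. In particular,

$$\mathcal E_{J_q}(k)=\tfrac12\int(k(y)-k(y^-))^2\,\nu_q(dy). \tag{5}$$

### A.1 Proof of Theorem 1

Let $P=P(J_q)$, $P'=P(J)$, and $K=12L(1/r+s^2)$. In the lazy case, use $P=P((I+J_q)/2)$ and omit $s^2$. Lemma 2 in Section A.9 shows that, for any $k$ with values in an interval of length one,

$$E_{P'}|k(X')-k(X)|\le2LH_q(r)+\sqrt{2K\mathcal E_P(k)}. \tag{6}$$

Put $g_0=g-\int g\,d\pi$, $T=\tau n$, and

$$k=\frac1{1+T}\sum_{t\ge0}\Big(\frac T{1+T}\Big)^tP^tg_0.$$

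Then $k$ takes values in an interval of length one, and $g_0=k+T(k-Pk)$. Define

$$B=\langle g_0,k\rangle=\|k\|^2+T\mathcal E_P(k).$$

First, we bound the error of $P$ by $B$. Along a stationary $P$-chain,

$$\frac1n\sum_{t<n}g_0(X_t)=\frac1n\sum_{t<n}k(X_t)+\tau\big(k(X_0)-k(X_n)\big)+\tau\sum_{t<n}\big(k(X_{t+1})-Pk(X_t)\big).$$

The last sum consists of martingale differences with variance $\|k\|^2-\|Pk\|^2\le2\mathcal E_P(k)$. The triangle and Cauchy–Schwarz inequalities give

$$R_n(g,P)\le\Big((1+2\tau)\|k\|+\sqrt{2\tau}\sqrt{T\mathcal E_P(k)}\Big)^2\le(1+10\tau)B. \tag{7}$$

Next, we bound $B$ using a stationary $P'$-chain $(X'_t)$. Since $k(X'_t)-k(X'_0)$ has mean zero,

$$B=E\Big[k(X'_0)\frac1N\sum_{t<N}g_0(X'_t)\Big]+\frac1N\sum_{t<N}E\Big[\big(g(X'_t)-\tfrac12\big)\big(k(X'_t)-k(X'_0)\big)\Big].$$

Let $e^2=R_N(g,P')$. The first term is at most $e\|k\|\le e\sqrt B$. Telescoping bounds the second by $(N/4)E_{P'}|k(X')-k(X)|$. By (6) and $\mathcal E_P(k)\le B/T$,

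$$B\le\Big(e+N\sqrt{K/(8T)}\Big)\sqrt B+\tfrac12LNH_q(r).$$

An inequality $B\le a\sqrt B+b$ implies $B\le a^2+2b$. Also, $(e+u)^2\le(1+\tau)e^2+2u^2/\tau$. Therefore,

$$B\le(1+\tau)e^2+\frac{KN^2}{4\tau^2n}+LNH_q(r).$$

Substitute this in (7), and use $(1+10\tau)(1+\tau)\le1+21\tau$ and $1+10\tau\le11$. $\square$

### A.2 Proof of Theorem 2

Use the preceding construction with $\tau=1$, and let $D_u=\{k>u\}$. Since $0\le g\le1$, $\operatorname{cov}_\pi(g,1_D)\le\pi(D)\pi(D^c)$ for every $D$. Consequently,

$$B=\int\operatorname{cov}_\pi(g,1_{D_u})\,du\le\frac{E_{P'}(k(X)-k(X'))_+}{\Phi(P')}=\frac{E_{P'}|k(X')-k(X)|}{2\Phi(P')}\le\frac{\sqrt{2KB/n}}{2\Phi(P')}.$$

Thus, $B\le K/(2n\Phi(P')^2)$, and (7) completes the proof. $\square$

### A.3 Proof of Theorem 3

Let $r=r_0(1/N)$. There is a Borel set $S$ such that

$$F_0(S)=1/N,\qquad Q_0(S)\le r/N. \tag{8}$$

Indeed, if $r<1$, then $H_0(r')>1/N$ for all $r'\in(r,1]$. Hence, $F_0\{q_0\le rf_0\}\ge1/N$, and this set has a subset of mass $1/N$ because $F_0$ has no atoms. If $r=1$, partition $\mathbb R^d$ into $N$ sets of equal $F_0$-mass and take one with the least $Q_0$-mass.

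In both examples, the competitor uses

$$q'=\tfrac12f_0+\tfrac N2f_01_S,$$

which satisfies $q'/N\le f_0$. Both schedules are reversible. By Fact 2 in Section A.8, the bound for the competitor follows once we show that

$$\operatorname{var}_\pi(k)\le8N\mathcal E_{P(J_{q'})}(k)\quad\text{for all }k\in L^2(\pi). \tag{9}$$

*Part (i).* Let $\Theta_1$ and $\Theta_3$ be singletons and $\Theta_2=\mathbb R^d$. Denote the states by $o$, $(2,z)$, and $(3,z)$. With $C=2+1/N$, set

$$\pi(o)=\frac1{CN},\qquad\pi(2,dz)=\frac{F_0(dz)}C,\qquad\pi(3,dz)=\frac{N1_S(z)F_0(dz)}C.$$

Let $D=\{m\ge2,\ z\in S\}$. Then $\pi(D^c)=\pi(m=3)=1/C$. The chain enters $D$ only by a birth from $o$. Under $J_{q_0}$, this has stationary probability at most $Q_0(S)/(2CN)\le r/(2CN^2)$.

For $n\le N^2/(2r)$, the whole run therefore avoids $D$ with probability at least $3/(4C)$. On this event the estimate of $\pi(m=3)$ is zero. It follows that $R_n\ge3/(4C^3)>1/32$.

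To prove (9), put $\alpha(z)=k(2,z)-k(o)$ and $\beta(z)=k(3,z)-k(2,z)$. Centering at $k(o)$ gives

$$C\operatorname{var}_\pi(k)\le\int\alpha^2dF_0+2N\int_S(\alpha^2+\beta^2)\,dF_0.$$

By (5),

$$C\mathcal E_{J_{q'}}(k)=\frac1{4N}\int\alpha^2dF_0+\frac14\int_S\alpha^2dF_0+\frac12\int_S\beta^2dF_0.$$

Comparing the coefficients proves (9).

*Part (ii).* Let $\Theta_1=\{0,1\}$, let $\Theta_2$ be a singleton, and let $\Theta_3=\mathbb R^d$. Only models 2 and 3 have positive probability. With $C=2+2/N$ and $\theta_1=\sigma$, set

$$\pi(2,\sigma)=\frac1{CN},\qquad\pi(3,\sigma,dz)=\frac{F_0(dz)}C.$$

Let $A$ replace $\sigma$ by $1-\sigma$ when $m=3$ and $z\in S$, and do nothing otherwise. This is a $\pi$-preserving involution, so it is reversible. Take $g=\sigma$.

The block $G$ never changes $\sigma$. The product $AJA$ changes $\sigma$ exactly when a birth or death with $z\in S$ is accepted. Under $q_0$, this has probability

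$$\nu_{q_0}(z\in S)\le\frac{2Q_0(S)}{CN}\le\frac r{N^2}.$$

For $n\le N^2/(2r)$, $\sigma$ is constant throughout the run with probability at least $1/2$. Hence, $R_n\ge1/8$. Moreover, $\mathcal E_{P(J_{q_0})}(g)\le1/(2N^2)$, so Fact 2 gives $v(g,P(J_{q_0}))\ge(N^2-1)/4$. If the proposal depends on $\sigma$, the same argument applies with $q_0$ equal to the average of its two densities.

To prove (9), let $\bar k=Gk$, which depends only on $(m,\sigma)$. Let $\omega$ be the difference between the largest and smallest of its four values. Since $G$ is an orthogonal projection and $A$ is a self-adjoint isometry,

$$\mathcal E_{P(J_{q'})}(k)=\|k-\bar k\|^2+\mathcal E_{J_{q'}}(A\bar k),\qquad\operatorname{var}_\pi(k)\le\|k-\bar k\|^2+\omega^2/4.$$

For each $\sigma$, $\nu_{q'}$ gives mass at least $1/(4CN)$ to each of $S$ and $S^c$. By (5),

$$\mathcal E_{J_{q'}}(A\bar k)\ge\frac1{8CN}\sum_{\sigma,\sigma'}\big(\bar k(3,\sigma')-\bar k(2,\sigma)\big)^2\ge\frac{\omega^2}{8CN}.$$

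The last inequality holds because the four differences form a cycle, so their absolute values sum to at least $2\omega$. Since $C\le3$, (9) follows. Finally, $\operatorname{var}_\pi(g)=1/4$ gives $v(g,P(J_{q'}))\le4N$. $\square$

### A.4 Proof of Theorem 4

Let $m$ be uniform on $\{1,\ldots,M\}$. Given $m$, let the parameters be independent, with $\theta_1$ uniform on $[0,2\pi)$ and the others uniform on $[0,1]$. In this proof, $\pi$ denotes the usual numerical constant. Define

$$\varphi(m)=(-1)^m\sin\frac{\pi(m-1/2)}M.$$

Let $W$ add $\varphi(m)/N$ to $\theta_1$ modulo $2\pi$, which preserves the posterior. Take $g=(1+\cos\theta_1)/2$, which has variance $1/8$.

Under $J_f$, every move that stays in $\{1,\ldots,M\}$ is accepted. Thus, $m_t$ is a simple random walk that holds with probability $1/2$ at the endpoints. Since $\varphi(0)=\varphi(1)$ and $\varphi(M+1)=\varphi(M)$, the function $\varphi$ is an eigenfunction with eigenvalue $\zeta=-\cos(\pi/M)$. It has mean zero and second moment $1/2$. Summing its autocovariances gives

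$$E\Big(\sum_{j<t}\varphi(m_j)\Big)^2=\frac12\left[t\,\frac{1+\zeta}{1-\zeta}-\frac{2\zeta(1-\zeta^t)}{(1-\zeta)^2}\right]\le\frac{2t}{M^2}+\frac12.$$

Here we used $(1+\zeta)/(1-\zeta)=\tan^2(\pi/(2M))\le4/M^2$ and $4|\zeta|\le(1+|\zeta|)^2$. For $t\le N^2M^2/16$, it follows that

$$E(g(X_t)-g(X_0))^2\le\frac{2t/M^2+1/2}{4N^2}\le\frac1{16}.$$

By Fact 1, all autocovariances at these lags are at least $3/32$. This proves the lower bound.

For the competitor, let $q'$ be uniform on $[0,\eta]$. The stationary probability of accepting a jump is at most $\eta$. Coupling with the chain that never jumps gives $R_n(g,WJ_{q'})\le R_n(g,W)+n\eta$. Summing a geometric series yields

$$R_n(g,W)=\frac18E\Big|\frac1n\sum_{t<n}e^{it\varphi(m)/N}\Big|^2\le\frac18E\min\Big\{1,\frac{b^2}{\varphi(m)^2}\Big\},\qquad b=\frac{\pi N}n.$$

The bound $|\varphi(m)|\ge(2/M)\min\{m-1/2,\,M+1/2-m\}$ implies $\Pr(|\varphi(m)|\le u)\le2u$. The last expectation is therefore at most $\int_0^12bu^{-1/2}du=4b$. Hence, $R_n(g,W)\le2N/n$. $\square$

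### A.5 Proof of Theorem 5

Every problem in the definition of $\mathcal N$ satisfies $H_q\le H_0$ by (1). Thus, $r_q\ge r_0$, and (4) with $\delta=1/128$ gives the upper bound.

For the lower bound, let $N_1=\lfloor N/512\rfloor$, so that $N_1\ge\max\{2,N/1024\}$. Apply Theorem 3(i) with $N_1$. This example has $s\le1$, and its competitor has $R_N\le4N_1/N\le1/128$. Therefore,

$$\mathcal N(N,\bar s)\ge\frac{N_1^2}{2r_0(1/N_1)}\ge\frac{N_1^2}{2r_0(1024/N)}.$$

Next, apply Theorem 4 with $N_1$, $M=\lfloor2\bar s\rfloor$, and $\eta=1/(256N)$. Then $s\le\bar s\le M$, and the competitor again has $R_N\le1/128$. Hence, $\mathcal N(N,\bar s)\ge N_1^2\bar s^2/16$. Averaging the two lower bounds completes the proof. $\square$

### A.6 Proof of Proposition 1 and the Need for Boundedness

Let $\varepsilon=e^{-n_Y/2}<1/2$. The six states form a path with the following unnormalized posterior masses.

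| State | $(1,1)$ | $(1)$ | $(1,2)$ | $(2,1)$ | $(2)$ | $(2,2)$ |
|---|---|---|---|---|---|---|
| Mass | $1$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $1$ | $\varepsilon^4$ |

The total mass lies between 2 and 4. Define the flow along an edge as the mass of one endpoint times its transition probability to the other. Under $P(J_{q'})$, the five flows are $\varepsilon/8$, $\varepsilon/8$, $\varepsilon/4$, $\varepsilon/4$, and $\varepsilon^4/4$.

Fact 3 applies with $\gamma=\varepsilon/16$. Fact 2 then gives $R_n(g,P(J_{q'}))\le40/(\varepsilon n)$ and $\Phi(P(J_{q'}))\ge\varepsilon/80$. By Theorem 2, $R_n(g,P(J_f))=O(1/(n\varepsilon^2))$.

Under $P(J_f)$, the flow between $(1)$ and $(1,2)$ is at most $\varepsilon^2/4$. For $D=\{(1,1),(1)\}$, Fact 1 shows that $R_n(1_D,P(J_f))\to1/4$ when $n\varepsilon^2\to0$. Since $\|g-1_D\|\to0$, the same holds for $g$. $\square$

To see that boundedness is needed in Section 4, take any $\varepsilon\in(0,1)$ and binary parameters with the following masses. The state $(1,0)$ has mass zero.

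| State | $(0,0)$ | $(0)$ | $(1)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|---|
| Mass | $\varepsilon$ | $\varepsilon$ | $1$ | $1$ | $1$ |

Let $P(J)=(J+W)/2$, where $W$ is the Gibbs update of $\theta_1$. With uniform birth proposals, the flows between neighbors in the table are at least $\varepsilon/8$, $\varepsilon/4$, $1/8$, and $1/4$. Facts 2 and 3 with $\gamma=1/16$ give $R_n\le160/n$ for every function of unit variance.

With $J_f$, the state $(0,0)$ is left with probability at most $\varepsilon/4$. By Fact 1, its standardized indicator has $R_n\ge1-n\varepsilon/2$, which is at least $1/2$ for $n\le1/\varepsilon$.

### A.7 Proof of Proposition 2

Let $\kappa_1\ge\cdots\ge\kappa_d>0$ be the eigenvalues of $\Lambda^{-1}\Omega$. Under $F_0$, the ratio $q_0/f_0$ is distributed as $be^{-U/2}$, where

$$b=\prod_i\kappa_i^{1/2},\qquad U=\sum_i(\kappa_i-1)\xi_i^2,$$

and the $\xi_i$ are independent standard normals. If $\kappa=1$, the ratio is at least $b$, and Theorem 5 gives the claim.

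Suppose that $\kappa>1$. Then $U\le(\kappa-1)\sum_i\xi_i^2$. On the event that $|\xi_i|\le1$ for all $i\ge2$, we also have $U\ge(\kappa-1)\xi_1^2-d$. The chi-square tail asymptotics imply

$$\log\Pr(U>u)=-\frac{u}{2(\kappa-1)}+o(u).$$

Thus, $H_0(r)=r^{1/(\kappa-1)+o(1)}$ as $r\to0$. By monotonicity, $r_0(t)=t^{\kappa-1+o(1)}$ as $t\to0$. Theorem 5 completes the proof. $\square$

### A.8 Standard Facts About Stationary Chains

**Fact 1.** Stationarity gives

$$\operatorname{cov}(g(X_0),g(X_t))=\operatorname{var}_\pi(g)-\tfrac12E(g(X_t)-g(X_0))^2.$$

In particular, if an indicator $g$ changes in one step with probability $\beta$, then $\operatorname{var}_\pi(g)-n\beta/2\le R_n(g,P)\le\operatorname{var}_\pi(g)$.

**Fact 2.** Let $P$ be reversible. If $\operatorname{var}_\pi(k)\le T\mathcal E_P(k)$ for all $k$, then $\Phi(P)\ge1/T$ and $R_n(g,P)\le2T\operatorname{var}_\pi(g)/n$. The first claim follows by taking indicators. The second follows from the spectral theorem and

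$$1+2\sum_{j=1}^{n-1}(1-j/n)u^j\le\frac2{1-u},\qquad-1\le u<1.$$

For any reversible $P$ and nonconstant $g$, Jensen's inequality for the spectral measure also gives

$$v(g,P)\ge\frac{2\operatorname{var}_\pi(g)^2}{\mathcal E_P(g)}-\operatorname{var}_\pi(g).$$

**Fact 3.** Suppose that a reversible chain has at most six states, arranged in a line. If the flow between each pair of neighbors is at least $\gamma$ times the smaller of the masses on its two sides, then $\operatorname{var}_\pi(k)\le(5/\gamma)\mathcal E_P(k)$. To see this, center $k$ at a median state. Bound each squared deviation by five times the sum of squared increments along the line, and sum over states.

### A.9 Auxiliary Results

**Lemma 1.** *Let $h_0,h_1$ be measurable functions with values in the same interval of length one, and let $\Delta(x,x')=h_1(x')-h_0(x)$. If $s^2<\infty$, then for any restricted jump kernel $J$ and $r\in(0,1]$,*

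$$E_J|\Delta|\le2H_q(r)+\sqrt{K_0E_{J_q}\Delta^2},\qquad K_0=8/r+2+8s^2.$$

*With $(I+J_q)/2$ in place of $J_q$, the inequality holds with $K_0=8/r+2$ and no condition on $s$.*

*Proof.* For a measure $\nu$ on $\{m\ge2\}$, let $\nu^-$ be its image under $y\mapsto y^-$.

*Step 1: transitions that change the state.* Suppose that $\nu\le\pi$ and $\nu^-\le\pi$. We claim that, for $0\le\psi\le1$,

$$\int\psi\,d\nu\le H_q(r)+\Big(\frac1r\int\psi^2d\nu_q\Big)^{1/2}. \tag{10}$$

Let $w$ be the density of $\nu$ and let $a=\min\{p,p_+\}$. Almost everywhere,

$$w(x,z)\le p_+(x)f(z|x),\qquad\int w(x,z)\,d\lambda_{m+1}(z)\le a(x).$$

In particular, $af>0$ almost everywhere on $\{w>0\}$. By (1),

$$\int_{\{w>0\}}\frac{w^2}{af}\,d\lambda\le\int_{\{a>0\}}\frac{p_+(x)}{a(x)}\Big(\int w(x,z)\,d\lambda_{m+1}(z)\Big)d\lambda(x)\le1.$$

On $\{q\ge rf\}$, the density of $\nu_q$ is at least $raf$. Cauchy–Schwarz bounds the integral of $\psi$ over this set by the second term in (10). The complement has $\nu$-mass at most $H_q(r)$. This proves (10).

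Under $J$, consider the subprobability law of the larger state on the event of a birth, and the corresponding law on the event of a death. Both satisfy the conditions on $\nu$, because $X$ and $X'$ have law $\pi$. Apply (10) with $\psi(y)=|\Delta(y^-,y)|$ and $\psi(y)=|\Delta(y,y^-)|$, respectively. Since

$$\int\big(\Delta(y^-,y)^2+\Delta(y,y^-)^2\big)\nu_q(dy)\le2E_{J_q}\Delta^2,$$

we obtain, with $b(x)=|\Delta(x,x)|$,

$$E_J|\Delta|\le2H_q(r)+\frac2{\sqrt r}\sqrt{E_{J_q}\Delta^2}+\int b\,d\pi. \tag{11}$$

For the lazy kernel, $E_{(I+J_q)/2}\Delta^2=\tfrac12\|b\|^2+\tfrac12E_{J_q}\Delta^2$. The second assertion of the lemma now follows from (11) by Cauchy–Schwarz.

*Step 2: transitions that keep the state.* It remains to bound $\int b\,d\pi$ without laziness. The identity

$$\Delta(y^-,y)+\Delta(y,y^-)=\Delta(y,y)+\Delta(y^-,y^-)$$

implies

$$|b(y^-)-b(y)|\le|\Delta(y^-,y)|+|\Delta(y,y^-)|. \tag{12}$$

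Put $\rho_{\rm b}=\pi-\nu_q^-$ and $\rho_{\rm d}=\pi-\nu_q$. Rejected births and rejected deaths under $J_q$ have stationary measures $\rho_{\rm b}/2$ and $\rho_{\rm d}/2$.

Let $c(x)$ be the model index of $x$ minus its posterior mean. Write $1=(c+\frac12)-(c-\frac12)$ and note that $c(y^-)+\frac12=c(y)-\frac12$. Then

$$\int b\,d\pi=\int(c+\tfrac12)b\,d\rho_{\rm b}-\int(c-\tfrac12)b\,d\rho_{\rm d}+\int\big(c(y)-\tfrac12\big)\big(b(y^-)-b(y)\big)\nu_q(dy).$$

All the integrals are finite because $s^2<\infty$.

Let $\xi=1$ when $J_q$ proposes a birth and $\xi=-1$ when it proposes a death. This sign is symmetric and independent of $X$. Take absolute values in the last display and apply (12). The resulting four terms correspond to rejected births, rejected deaths, accepted births, and accepted deaths. Therefore,

$$\int b\,d\pi\le2E_{J_q}\big[\,|c(X)+\xi/2|\,|\Delta(X,X')|\,\big]\le\sqrt{(1+4s^2)E_{J_q}\Delta^2}.$$

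Substitute this in (11) and use $(2/\sqrt r+\sqrt{1+4s^2})^2\le K_0$. $\square$

**Lemma 2.** *Inequality (6) holds for every measurable $k$ with values in an interval of length one.*

*Proof.* Consider one product in (2), using $J_q$ or its lazy version as appropriate. Write it as $V_1\cdots V_u$, where $u=2\ell_i+1$. Let $Z_0\sim\pi$, and let $Z_j$ be the state after block $j$. Define

$$k_0=k,\qquad k_j=V_{j+1}\cdots V_uk\quad(1\le j<u),\qquad k_u=k,$$

and $\Delta_j(x,x')=k_j(x')-k_{j-1}(x)$. All the $k_j$ take values in the same interval as $k$, and

$$k(Z_u)-k(Z_0)=\sum_{j=1}^u\Delta_j(Z_{j-1},Z_j). \tag{13}$$

For $j\ge2$, the $j$th summand has mean zero given $Z_0,\ldots,Z_{j-1}$. The summands are therefore orthogonal, and

$$\sum_jE_{V_j}\Delta_j^2=2\mathcal E_{V_1\cdots V_u}(k). \tag{14}$$

Now run the same product with $J$ in the jump positions, keeping the functions $k_j$ unchanged. The telescoping identity (13) still holds, and every intermediate state still has law $\pi$.

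At each of the $\ell_i+1$ other positions, the law of $(Z_{j-1},Z_j)$ is unchanged. The expected absolute summand there is at most $(E_{V_j}\Delta_j^2)^{1/2}$. At each of the $\ell_i$ jump positions, Lemma 1 bounds it by $2H_q(r)+(K_0E_{V_j}\Delta_j^2)^{1/2}$.

Sum over positions and average over products with weights $a_i$. Cauchy–Schwarz and (14) give

$$E_{P'}|k(X')-k(X)|\le2LH_q(r)+\sqrt{\big(1+L(1+K_0)\big)\,2\mathcal E_P(k)}.$$

Finally, $1+L(1+K_0)\le12L(1/r+s^2)=K$, with $s^2$ omitted in the lazy case. $\square$
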